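# How Tree-Search Backups Amplify Independent Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Policy iteration with a depth-$h$ tree search and evaluation errors of size $\epsilon$ loses at most order $\epsilon H^2/h$, where $H=1/(1-\gamma)$ (Efroni et al. 2019). This bound allows adversarial errors, and one may hope that independent zero-mean errors largely cancel. We determine when they do. At any fixed depth $h\ge2$ they do not: on an MDP with $O(H\log H)$ states, independent uniform noise comes arbitrarily close to half of the bound. A constant error comes arbitrarily close to all of it, in a convergent run. If the search is followed by even one extra rollout step, no rule for varying the depth improves the order either. The remaining option is to back up the root value and vary the depth. There, a uniformly random depth reduces the loss to order $\epsilon H\min\{H/h,\sqrt{(H/h)\log|\mathcal S|}\}$, and no adaptive rule does better. As a consequence, searching two steps ahead can be worse than searching one by a factor of order $\sqrt H$, already on a deterministic MDP with four states.

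## 1 Introduction

A tree search returns values as well as an action, and these values can serve as learning targets (Baxter, Tridgell, and Weaver 1999). Efroni, Dalal, Scherrer, and Mannor (2019) analyzed this practice through two Policy Iteration (PI) schemes, $hm$-PI and $h\lambda$-PI. Both search to depth $h$ and then evaluate the resulting policy from the search values, by an $m$-step return or a $\lambda$-return. If the evaluation errors are at most $\epsilon$, the asymptotic loss of either scheme is at most

$$B_h=\frac{2\gamma^h\epsilon}{(1-\gamma)(1-\gamma^h)} .$$

For $h\le H/2$ this is of order $\epsilon H^2/h$. It decreases with the depth and does not depend on $m$ or $\lambda$.

The factor $H/h$ in $B_h$ counts the iterations whose errors have not yet been discounted away, and the bound lets all of these errors add up. In the experiments of Efroni et al., however, the errors are independent and uniform on a symmetric interval. A sum of $H/h$ such errors has size $\sqrt{H/h}$, so the bound appears to leave much room for improvement in the setting where it was tested.

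We show that this improvement is usually unavailable. A search maximizes over noisy leaves, so it overestimates more where it has more leaves to choose from. A fixed depth can bring this bias back to the same place in every iteration, where it accumulates. Varying the depth prevents the accumulation when $m=1$. When $m\ge2$, the rollout reuses earlier decisions, and this can keep the bias aligned however the depth varies.

The table gives the resulting worst-case loss under independent uniform noise, in units of $\epsilon$. It refers to the worst of $H$ consecutive policies, on MDPs of size polynomial in $H$, with $H/h$ above an absolute constant. Each entry is both an upper and a lower bound, up to a logarithmic factor.

| Search depth | Root backup ($m=1$) | With rollout ($m\ge2$) |
|---|---|---|
| always $1$ | $H^{3/2}$ | $H^2$ |
| always $h\ge2$ | $H^2/h$ | $H^2/h$ |
| best adaptive choice in $\{1,\dots,h\}$ | $H^{3/2}/\sqrt h$ | $H^2/h$ |

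Thus the true worst case is not monotone in $h$, and it changes sharply between $m=1$ and $m=2$.

## 2 Preliminaries

We consider finite Markov Decision Processes (MDPs) with state space $\mathcal S$, state-dependent action sets and discount factor $\gamma\in(0,1)$. We write $H=1/(1-\gamma)$ and often use $\gamma^j\ge1-j/H$. The Bellman operators are $T^\pi v=r^\pi+\gamma P^\pi v$ and $Tv=\max_\pi T^\pi v$, with fixed points $v^\pi$ and $v^*$. All norms are max norms, and the *loss* of a policy is $L(\pi)=\|v^*-v^\pi\|$.

The $d$-greedy policies are $\mathcal G_d(v)=\{\pi:T^\pi T^{d-1}v=T^dv\}$. Ties are broken by any fixed order of the actions. If $\pi\in\mathcal G_d(v)$ and $w=T^{d-1}v$, then $v^*$ and $v^\pi$ both lie within $H\|Tw-w\|$ of $w$. Hence

$$L(\pi)\le 2H\|Tv-v\|. \tag{1}$$

We study $hm$-PI with a depth $h_k$ that may change between iterations:

$$\pi_{k+1}\in\mathcal G_{h_k}(v_k),\qquad v_{k+1}=(T^{\pi_{k+1}})^{m}T^{h_k-1}v_k+\epsilon_k=(T^{\pi_{k+1}})^{m-1}T^{h_k}v_k+\epsilon_k. \tag{2}$$

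The case $m=1$ backs up the root value, and $m=\infty$ means $v_{k+1}=v^{\pi_{k+1}}+\epsilon_k$. In $h\lambda$-PI, the operator $(T^\pi)^m$ is replaced by $T^\pi_\lambda=(1-\lambda)\sum_{j\ge0}\lambda^j(T^\pi)^{j+1}$. For $h_k\equiv h$ and $\|\epsilon_k\|\le\epsilon$, both schemes satisfy $\limsup_k L(\pi_k)\le B_h$ (Efroni et al. 2019, Theorem 4, with exact search).

A *schedule* is any rule that chooses $h_k$ before $\epsilon_k$ is drawn. It may use the MDP, the past of the run and its own randomness. By *uniform noise* we mean that all $\epsilon_k(s)$ are independent and uniform on $[-\epsilon,\epsilon]$.

In our examples, a *stay* action of cost $c$ is a self-loop with reward $-c$, and unspecified rewards are zero. We always have $v^*\ge0$, so a policy that stays somewhere at cost $c$ has loss at least $cH$.

## 3 Maximization Bias as a Constant Error

The next construction turns independent noise into an error that is nearly constant in time, on a set of states of our choice.

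**Definition 1.** Let $M$ be an MDP whose states are labeled *plain*, *marked* or *raw*, such that every action has at most one marked successor. The *lift* $M^K$ has $K$ copies of each plain or marked state and one copy of each raw state. Its actions are pairs $(a,i)$, with $a$ an action of $M$ and $1\le i\le K$. The reward and the next state $s'$ are those of $a$ in $M$. The process enters copy $i$ of $s'$ if $s'$ is marked, and a uniformly random copy otherwise.

For a vector $u$ on $M^K$, let $\hat u(s)$ be the maximum of $u$ over the copies of $s$ if $s$ is marked, and their mean otherwise.

States are plain unless stated otherwise. We call $\hat\epsilon_k(s)$ *$\zeta$-accurate* if it is within $\zeta\epsilon$ of $\epsilon$ for marked $s$, or within $\zeta\epsilon$ of $0$ for plain $s$. The following lemma is proved in Appendix A.

**Lemma 1.**

(i) For every $u$ on $M^K$ and $d\ge1$, the vector $T^du$ equals $(T^d\hat u)(s)$ on all copies of $s$. The $d$-greedy policy for $u$ acts identically on all copies. It induces a policy of $M$ that belongs to $\mathcal G_d(\hat u)$ and has the same loss.

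(ii) A run of (2) on $M^K$ induces a run of (2) on $M$, with some breaking of ties, whose values are $\hat v_k$ and whose errors are $\hat\epsilon_k$.

(iii) Under uniform noise, for $\zeta\in(0,1)$ and $s$ not raw, $\hat\epsilon_k(s)$ is $\zeta$-accurate with probability at least $1-2e^{-K\zeta^2/2}$.

## 4 A Fixed Depth Does Not Cancel the Noise

Our first lower bound holds for a wide class of evaluation rules. An *on-policy backup* of depth $h$ is any iteration

$$\pi_{k+1}\in\mathcal G_h(v_k),\qquad v_{k+1}=T^{\pi_{k+1}}u_k+\epsilon_k,$$

where the vectors $u_k$ are arbitrary. This covers $hm$-PI for all $m$ and, since $T^\pi$ is affine, $h\lambda$-PI for all $\lambda$. It also covers the variants that bootstrap from $v_k$ instead of $T^{h-1}v_k$, and even the choice $u_k=v^*$.

**Theorem 2.** Let $h\ge2$, $\eta\in(0,1/2)$ and $n=\lceil (H/h)\ln(1/\eta)\rceil$. There are two MDPs on which the following hold for every on-policy backup of depth $h$ and every $v_0$.

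(a) The first is deterministic, with $nh+1$ states. For a suitable constant error $\epsilon_k\equiv e$ with $\|e\|\le\epsilon$, all policies $\pi_k$ with $k>n$ coincide and have loss at least $(1-2\eta)B_h$.

(b) The second has $(nh+1)\lceil32\eta^{-2}\ln(4n/\eta)\rceil$ states. Under uniform noise, for each $k>n$,
$$\Pr\big[L(\pi_k)\ge(\tfrac12-\eta)B_h\big]\ge1-\eta .$$

*Proof.* Fix $g>0$, and let $c_0=0$ and $c_j=\gamma^h(c_{j-1}+g)$. Take states $t_0,\dots,t_n$, where $t_j$ has a stay action of cost $c_j$. For $j\ge1$, the state $t_j$ also has an action *go*, which leads to $t_{j-1}$ through a path of $h-1$ new single-action states. Let $z_j$ be the last of these. Since $\gamma^{nh}\le\eta$, staying at $t_n$ gives loss at least

$$c_nH=\frac{g\gamma^h(1-\gamma^{nh})}{(1-\gamma)(1-\gamma^h)}\ge(1-\eta)\frac{g}{2\epsilon}B_h. \tag{3}$$

Suppose that $\pi_i$ stays at $t_{j-1}$. Then $z_j$ and $t_{j-1}$ have the same successor under $\pi_i$. Whatever $u_{i-1}$ is, it follows that

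$$v_i(z_j)-v_i(t_{j-1})=c_{j-1}+\epsilon_{i-1}(z_j)-\epsilon_{i-1}(t_{j-1}). \tag{4}$$

In the next search from $t_j$, going has value $\gamma^hv_i(t_{j-1})$. Staying once and then going has value $-c_j+\gamma^hv_i(z_j)$. Therefore,

$$\pi_i\text{ stays at }t_{j-1}\ \text{ and }\ \epsilon_{i-1}(z_j)-\epsilon_{i-1}(t_{j-1})>g\quad\Longrightarrow\quad\pi_{i+1}\text{ stays at }t_j. \tag{5}$$

For (a), let $e=\epsilon$ on the states $z_j$ and $e=-\epsilon$ elsewhere, and take $g=2(1-\eta)\epsilon$. Every policy stays at $t_0$. By (5), for $k>n$ the policy $\pi_k$ stays at every $t_j$, and (3) gives the claim.

For (b), take $g=(1-\eta)\epsilon$, mark the states $z_j$, and lift with $K=\lceil32\eta^{-2}\ln(4n/\eta)\rceil$. If $\pi_i$ stays at $t_{j-1}$, then all copies of $z_j$ and of $t_{j-1}$ have the same next-state distribution. So (4) holds for $\hat v_i$ and $\hat\epsilon_{i-1}$, and by Lemma 1(i) so does (5).

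Starting from $\pi_{k-n}$ at $t_0$, we need $n$ applications of (5) to reach $\pi_k$ at $t_n$. They all succeed if $2n$ specific errors are $\eta/4$-accurate. By Lemma 1(iii), this fails with probability at most $4ne^{-K\eta^2/32}\le\eta$. ∎

In part (a) the values of $hm$-PI and $h\lambda$-PI also converge, because their updates are contractions once the policy is fixed. This marks a difference from one-step methods. A convergent run of approximate value iteration or approximate PI has loss at most $2\gamma\epsilon H$, a factor $H$ below the general bound (Williams and Baird 1993; Munos 2003; see Scherrer 2013). For $h\ge2$, convergence does not improve even the constant.

**Remark 1.** For $m=1$, the constant $1/2$ in (b) is optimal in the limit $(1-\gamma^h)\ln|\mathcal S|\to0$. Indeed, if $v_0=v^*$, then
$$\sum_{j<k}(\gamma P^{\pi^*})^{hj}\epsilon_{k-1-j}\ \le\ v_k-v^*\ \le\ \frac{\epsilon}{1-\gamma^h}.$$
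By Hoeffding's lemma, the smallest coordinate of the left side has mean at least $-\epsilon\sqrt{2\ln|\mathcal S|/(1-\gamma^h)}$. The loss of an $h$-greedy policy is at most $\gamma^hH$ times the span of $v_k-v^*$. Hence
$$\mathbb E L(\pi_{k+1})\le\tfrac12B_h\Big(1+\sqrt{2(1-\gamma^h)\ln|\mathcal S|}\Big).$$

## 5 Varying the Depth Is Not Sufficient with Rollouts

The paths in Theorem 2 have length exactly $h$, so it is natural to try changing the depth between iterations. For $m\ge2$, a single MDP defeats all schedules at once.

**Theorem 3.** There is an absolute constant $C$ with the following property. Let $H\ge Ch$ and $2\le m\le\infty$. There is an MDP with at most $H^C$ states and actions such that, under uniform noise, for every $v_0$, all sufficiently large $k$ and every schedule with values in $\{2,\dots,h\}$, the iteration (2) satisfies
$$\Pr\Big[L(\pi_k)\ge\frac{\epsilon H^2}{Ch}\Big]\ge1-\frac1H .$$
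For schedules with values in $\{1,\dots,h\}$, the same holds with $\max_{k-H\le i\le k}L(\pi_i)$ in place of $L(\pi_k)$.

Long and short rollouts need different constructions. We treat the former here and the latter in Appendix B.

*Proof for $m\ge2h+2$.* By scaling, assume $\epsilon=1$. Let $p\in\{h,h+1\}$ be odd, and let $n=\lfloor H/p\rfloor$. The states are $0,1,\dots,np$. Each $y>0$ has an action *go* leading to $y-1$, and each $jp$ has a stay action of cost $c_j=j/8$. Mark the odd states, and lift with $K=O(\log H)$ large enough that, with probability at least $1-1/H$, all errors of the last $\lceil H\rceil+1$ iterations are $1/8$-accurate. We work on this event, in the induced run of Lemma 1(ii).

*Claim.* Suppose that $\pi_i$ stays at $jp$, with $j\le n-2$. Then for some $j'\in\{j+1,j+2\}$, either $\pi_{i+1}$ stays at $j'p$, or $h_i=1$ and $\pi_i$ already stays there.

Since $p$ is odd, we can choose $j'$ so that $y=j'p-h_i$ is even. We have $(j'-1)p\le y<j'p$, so $y+1$ has a stay action only if $h_i=1$. We may therefore assume that $\pi_i$ goes at $y+1$.

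Let $y-\ell$ be the largest state not exceeding $y$ at which $\pi_i$ stays. Its cost is at least $c_j$, and $\ell+h_i\le2p\le m$. The $m$-step trajectories of $\pi_i$ from $y$ and from $y+1$ both end in this state. Their rewards differ only in one cost, paid at time $\ell$. As $y+1$ is marked and $y$ is plain,
$$v_i(y+1)-v_i(y)\ge\gamma^\ell c_j+\tfrac34 .$$
In the search from $j'p$, going ends at the leaf $y$, and staying once and then going ends at the leaf $y+1$. The second plan is better by at least
$$\gamma^{2p}\big(c_j+\tfrac34\big)-c_{j+2}\ \ge\ \frac12-\frac{2p}{H}\Big(\frac n8+1\Big)\ \ge\ \frac14-\frac{2p}H\ >\ 0 .$$
This proves the claim.

Let $r=\lfloor n/2\rfloor$. The policy $\pi_{k-r}$ stays at $0$. Applying the claim $r$ times gives a policy among $\pi_{k-r},\dots,\pi_k$ that stays at cost at least $r/8$. If depth $1$ is never used, this policy is $\pi_k$. Its loss is at least $rH/8=\Omega(H^2/h)$. ∎

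Short rollouts need not reach a self-loop, so Appendix B uses another mechanism. In a layered MDP, successive Bellman steps move values upward in separate fronts, and a rollout step forces one front to reuse the decisions of an earlier front. A single noise sample tells one front to discard options that are useless to it. The next front inherits these decisions and loses an option that it needed. This happens once every $O(h)$ layers under any schedule, so the two fronts drift apart by order $\epsilon H/h$.

## 6 Back Up the Root and Randomize the Depth

Within the scheme (2), Theorems 2 and 3 leave one way to combine deep search with noise cancellation: take $m=1$ and vary the depth. The simplest such rule is optimal.

> **Algorithm 1: Random-depth root backup**
>
> **Input:** $h\ge1$ and $v_0\in\mathbb R^{|\mathcal S|}$
>
> **for** $k=0,1,2,\dots$ **do**
> 1. Draw $h_k$ uniformly from $\{1,\dots,h\}$, using the same depth at all states.
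> 2. Choose $\pi_{k+1}\in\mathcal G_{h_k}(v_k)$.
> 3. Set $v_{k+1}\leftarrow T^{h_k}v_k+\epsilon_k$.

Its guarantee allows errors with any mean and any correlation between states. In particular, it covers both kinds of error in Theorem 2.

**Theorem 4.** Let the vectors $\epsilon_k$ be i.i.d., independent of the depths, with $\|\epsilon_k\|\le\epsilon$. Put $\rho=\mathbb E\gamma^{h_k}$ and $R=1/(1-\rho)$. Then $R\le2/(1-\gamma^h)$, and Algorithm 1 satisfies
$$\mathbb E L(\pi_{k+1})\le4H\rho^k\big(\|v_0-v^*\|+\epsilon R\big)+\epsilon H\min\Big\{4R,\ 50\sqrt{R\ln(2|\mathcal S|)}\Big\}.$$
For $h\ge3$, the same holds if the depths are uniform on $\{2,\dots,h\}$.

For $h\le H$ we get $R\le4H/h$, so the initial error is still forgotten on a time scale of $H/h$ iterations. The proof shows that one extra application of $T$ barely changes the stationary law of the iterates, and that this law is concentrated.

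*Proof.* Concavity gives $1-\gamma^d\ge(d/h)(1-\gamma^h)$ for $d\le h$. Since $\mathbb Eh_k\ge h/2$, the bound on $R$ follows.

*The stationary law.* Let $F_i(v)=T^{h_i}v+\epsilon_i$, $\Phi_n=F_0\circ\dots\circ F_{n-1}$ and $t_n=h_0+\dots+h_{n-1}$. The map $\Phi_n$ is $\gamma^{t_n}$-Lipschitz, so $\|\Phi_{n+1}(v^*)-\Phi_n(v^*)\|\le\gamma^{t_n}\epsilon$. Hence $V=\lim_n\Phi_n(v^*)$ exists, is bounded, and satisfies
$$\mathbb E\|V-v^*\|\le\epsilon R. \tag{6}$$
For each $n$ we have $V=\Phi_n(V')$, where $V'$ has the law of $V$ and is independent of $F_0,\dots,F_{n-1}$. In particular, the law of $V$ is invariant under one iteration.

*Stability under $T$.* Let $\mathcal W(X,X')$ be the infimum of $\mathbb E\|X-X'\|$ over all couplings. Put $a_j=\mathcal W(V,T^jV)$, and let $q$ be the number of allowed depths. We claim that
$$a_j\le8\epsilon\qquad(0\le j\le q). \tag{7}$$
Applying $T$ does not increase $\mathcal W$, so $\mathcal W(T^iV,T^jV)\le a_{|i-j|}$. Let $D$ be a random depth independent of $V$. By invariance, $\mathcal W(T^jV,T^{j+D}V)\le\epsilon$ for all $j\ge0$.

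The laws of $D$ and $j+D$ can be coupled so that the two values agree with probability $1-j/q$ and otherwise differ by exactly $q$. Thus
$$a_j\le2\epsilon+\mathcal W(T^DV,T^{j+D}V)\le2\epsilon+\frac jq\,a_q .$$
For both depth distributions, $|q-D|\le q$ and $\mathbb E|q-D|\le q/2$. Therefore
$$a_q\le\epsilon+\mathcal W(T^DV,T^qV)\le\epsilon+\mathbb E\,a_{|q-D|}\le3\epsilon+\tfrac12a_q .$$
So $a_q\le6\epsilon$, and (7) follows.

*Concentration.* Let $M_n=\mathbb E[V\mid F_0,\dots,F_{n-1}]$. Then
$$M_{n+1}(s)=\mathbb E_{V'}\big[\Phi_n(T^{h_n}V'+\epsilon_n)(s)\big].$$
Given the first $n$ maps, (7) shows that this ranges over an interval of length at most $10\epsilon\gamma^{t_n}$ as $(h_n,\epsilon_n)$ varies. By Hoeffding's lemma, for every real $\theta$,
$$\exp\Big(\theta(M_n-M_0)(s)-\tfrac{25}2\theta^2\epsilon^2\sum_{i<n}\gamma^{2t_i}\Big)$$
is a supermartingale. Let $Q=\sum_{i\ge0}\gamma^{2t_i}$, so that $\mathbb EQ\le R$. Apply Fatou's lemma and sum over the states and both signs. For $\theta>0$ this gives
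$$\mathbb E\exp\big(\theta\|V-\mathbb EV\|-\tfrac{25}2\theta^2\epsilon^2Q\big)\le2|\mathcal S|. \tag{8}$$
Jensen's inequality and the best choice of $\theta$ yield
$$\mathbb E\|V-\mathbb EV\|\le\epsilon\sqrt{50R\ln(2|\mathcal S|)} .$$

*Conclusion.* The function $x\mapsto\|x-\mathbb EV\|$ is $1$-Lipschitz, so $\mathbb E\|TV-\mathbb EV\|\le a_1+\mathbb E\|V-\mathbb EV\|$. Consequently,
$$\mathbb E\|TV-V\|\le8\epsilon+2\epsilon\sqrt{50R\ln(2|\mathcal S|)}\le25\epsilon\sqrt{R\ln(2|\mathcal S|)} .$$
By (6), this expectation is also at most $2\epsilon R$.

Now run the same maps from $v_0$ and from an independent copy of $V$. After $k$ iterations the expected distance between the two runs is at most $\rho^k(\|v_0-v^*\|+\epsilon R)$. Since $v\mapsto\|Tv-v\|$ is $2$-Lipschitz, (1) completes the proof. ∎

**Remark 2.** The worst of $W$ consecutive policies has asymptotic expected loss $O(\epsilon H\sqrt R\,\ln(2|\mathcal S|W))$. To see this, note that
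$$\mathbb EQ^j\le j!\sum_{n_1\le\dots\le n_j}\rho^{n_j}=j!\,R^j .$$
So the maximum of $W$ copies of $Q$, however dependent, has mean at most $2R\ln(2W)$. Summing (8) over $W$ stationary iterates $V_i$ and applying Jensen's inequality gives $\mathbb E\max_i\|V_i-\mathbb EV\|=O(\epsilon\sqrt R\ln(2|\mathcal S|W))$. The claim follows from (1), because $\|TV_i-V_i\|\le\|TV_1-V_1\|+2\|V_i-V_1\|$.

No schedule improves on Theorem 4, even in its dependence on the number of states. The proof is in Appendix C.

**Theorem 5.** There is an absolute constant $C$ with the following property. Let $H\ge Ch$, $m=1$ and $S\ge4$. There is a deterministic MDP with at most $S$ states and at most two actions per state such that, under uniform noise, for every $v_0$, every schedule with values in $\{1,\dots,h\}$ and every $k\ge H$,
$$\Pr\bigg[L(\pi_{k+1})\ge\frac{\epsilon H}{C}\min\Big\{\frac Hh,\sqrt{\frac Hh\ln S}\Big\}\bigg]\ge\frac1{25}.$$

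For $h=1$, Algorithm 1 is ordinary approximate value iteration. On the MDP of Theorem 2(b), with $\eta$ fixed, its asymptotic expected loss is $O(\epsilon H^{3/2}\sqrt{\log H})$, whereas depth $h$ loses $\Omega(\epsilon H^2/h)$. So every fixed depth $h\ge2$ with $h=o(\sqrt{H/\log H})$ can be worse than depth one by an unbounded factor.

## 7 Relation to Existing Work

The closest result is the upper bound $B_h$ of Efroni et al. (2019). Winnicki et al. (2021) extend bounds of this form to linear function approximation and give an example in which the least-squares iterates diverge. Efroni, Ghavamzadeh, and Mannor (2020) prove upper bounds for online planning with lookahead. We know of no earlier lower bound for $hm$-PI under independent noise, and no earlier analysis of how depth schedules affect this noise.

For $h=1$, tightness under adversarial errors was shown by Bertsekas and Tsitsiklis (1996, Example 6.4) for PI, by Scherrer and Lesner (2012) for value iteration, and by Lesner and Scherrer (2013) for modified PI. Russo (2020) obtains a related example from state aggregation. The chain of increasingly costly self-loops in Sections 4 and 5 comes from this line of work. The adversarial examples move the error along the chain in step with the algorithm. Our bounds use errors that are constant in time or purely random.

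Overestimation caused by maximizing over noisy values was identified by Thrun and Schwartz (1993). That deeper search can give worse decisions is known as lookahead pathology (Nau 1983; Nguyen and Ramanujan 2022), and Hallak et al. (2021) observe it with learned value functions. These pathology results concern search with a given evaluator. In our examples the harm builds up over many iterations, because the search values are backed up.

Dynamic policy programming (Azar, Gómez, and Kappen 2012) and KL-regularized schemes (Vieillard et al. 2020) cancel zero-mean errors by averaging across iterations. Our lower bounds do not apply to such methods. They quantify the loss when no averaging is used. Finally, the proof of Theorem 4 uses two standard tools for iterated random maps: backward composition (Diaconis and Freedman 1999) and martingale concentration (see Dedecker and Fan 2015).

## 8 A Four-State Example

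The gap between depths one and two needs neither many states nor random transitions. Take states $z,z_1,z_2,d$. From $z$ or $d$ the agent may move to either $z_1$ or $z_2$, and both of these lead to $z$. The state $d$ also has a stay action of cost $c$.

Run (2) with $h_k\equiv2$, $m=1$ and uniform noise. The quantity $X_k=\max_iv_k(z_i)-v_k(z)$ satisfies
$$X_{k+1}=\gamma^2X_k+\max_i\epsilon_k(z_i)-\epsilon_k(z).$$
The increments are independent, with mean $\epsilon/3$ and variance $5\epsilon^2/9$. So the mean of $X_k$ tends to $\mu=\epsilon/(3(1-\gamma^2))$, and its variance is $O(\epsilon^2H)$.

The search stays at $d$ whenever $\gamma^2X_k>c$. Take $c=\gamma^2\mu/2$. By Chebyshev's inequality, for large $k$ the loss is at least $cH=B_2/12$ with probability $1-O(1/H)$.

Depth two therefore loses order $\epsilon H^2$ on this MDP. By Theorem 4, depth one loses $O(\epsilon H^{3/2})$, and so does a fair coin flip between depths two and three.

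## 9 Summary and Future Work

We determined how far the error bound of $hm$-PI can be improved under independent noise. At a fixed depth $h\ge2$, at most a factor of two can be gained, for any on-policy backup. With $m\ge2$, at most a constant factor can be gained under any depth schedule. With the root backup and a random depth, the factor $H/h$ drops to its square root, up to a logarithm, and this is optimal.

Three questions remain open. Theorem 2 covers the $\lambda$-return at a fixed depth, but we do not know whether a varying depth helps for $0<\lambda<1$. When depth one is allowed, Theorem 3 finds a bad policy in each window of $H$ iterations, and it may be possible to prescribe the iteration. Finally, the polynomial bounding the size of the MDP in Appendix B has high degree, and it would be useful to know how small such an example can be.

## A Proof of Lemma 1

Fix a copy of $s$ and an action $a$. The index $i$ affects the one-step value of $(a,i)$ only through the marked successor of $a$, if there is one. Maximizing over $i$ therefore gives
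$$r(s,a)+\gamma\sum_{s'}P(s'\mid s,a)\,\hat u(s').$$
All copies of $s$ have the same action values, and so they choose the same action. This proves the claims about $Tu$ and the $1$-greedy policy.

On vectors that are constant across copies, $T$ acts as it does in $M$. The same is true of $T^\pi$ when $\pi$ acts identically on copies. This gives (i) for all $d$, including the equality of the losses.

By (i), the term $(T^{\pi_{k+1}})^{m-1}T^{h_k}v_k$ in (2) is constant across copies and equals the corresponding term computed in $M$ from $\hat v_k$. Taking maxima or means over copies gives (ii).

For (iii), the case of a plain state is Hoeffding's inequality. At a marked state the failure probability is $(1-\zeta/2)^K\le e^{-K\zeta^2/2}$. ∎

## B Proof of Theorem 3 for $2\le m\le2h+1$

Assume $\epsilon=1$, and set
$$N=3h,\quad n=\lfloor H/(8N)\rfloor,\quad Y=2Nn,\quad\beta=\gamma^2,\quad\eta=H^{-2},\quad\zeta=H^{-6}.$$
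Then $2\le h_i+m-1\le N$ for all $i$. Also $Y\le H/4$ and $\beta^Y\ge1/2$. By taking $C$ large, we may assume that $n$ and $H$ exceed any given constant.

We show that, with probability at least $1-1/H$, either $L(\pi_{k+1})\ge nH/4$, or $h_k=1$ and $L(\pi_k)\ge nH/4$. This gives both statements of the theorem.

**The MDP.** Split the *heights* $1,\dots,Y$ into $n$ blocks of $2N$ consecutive integers. Each block has a lower half and an upper half of $N$ heights each. Let $Z(y)$ be the lower half of the block containing $y$. There are four kinds of state.

- The state $o$ is absorbing.
- The states $g_0,\dots,g_{Y-1}$ form a path, where $g_y$ has height $y$ and leads to $g_{y-1}$. The state $g_0$ is raw and leads to $o$ with reward $1-2\eta$.
- For each $1\le y\le Y$ and each integer interval $I\subseteq Z(y)$, possibly empty, there is a state $(y,I)$ of height $y$. It is marked if $y\in I$.
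- For each $y$ in the top block there is a state $d_y$, which may go to $(y,\emptyset)$ or stay at cost $n/4$.

If $y$ is in an upper half, the actions at $(y,I)$ are all intervals $J\subseteq I$. In a lower half the only action is $J=I$. We call the action $J=I$ *keeping*.

Action $J$ leads to $(y-1,J)$ with probability $1-1/H$, to $g_{y-1}$ with probability $|J|/(NH)$, and to $o$ otherwise. At the lowest height of a block, $(y-1,J)$ is replaced by $(y-1,Z(y-1))$, or by $o$ if $y=1$. Thus every new block is entered with its full interval.

Take $\lceil H^3\rceil$ disjoint replicas of this MDP and lift their union with $K=\lceil H^{13}\rceil$. We work in the induced run of Lemma 1(ii).

**The good event.** Let $w=\lceil H^2\rceil$. We assume the following.

1. All errors at plain and marked states in iterations $k-3w,\dots,k$ are $\zeta$-accurate.
2. For each integer $j\in[k-H,k]$, some replica has $\epsilon_j(g_0)\le-1+\eta$ and $\epsilon_i(g_0)\ge-1+3\eta$ for all $j-w\le i<j$.

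For a given $j$, each replica satisfies the second condition independently, with probability $(\eta/2)(1-3\eta/2)^w\ge\eta/10$. By Lemma 1(iii) and a union bound, the event fails with probability at most $H^{O(1)}e^{-H/10}\le1/H$. It depends only on the noise. The rest of the proof is deterministic and holds for every sequence of depths.

**Steps and fronts.** Write the run as a sequence $x_0=v_0,x_1,x_2,\dots$, where step $t$ produces $x_t$. Iteration $i$ consists of $h_i$ *search steps*, which apply $T$, followed by $m-1$ *rollout steps*, which apply $T^{\pi_{i+1}}$. The error is added in the last step. Let $\mathcal N$ be the set of these last steps. Consecutive elements of $\mathcal N$ differ by at least $2$ and at most $N$.

Each step uses one action at each state. A search step $t$ uses actions that are greedy for $x_{t-1}$. A rollout step repeats the actions of the most recent search step, which is at most $m-1$ steps earlier.

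*Front* $\omega$ consists of the entries $x_{\omega+y}(s)$, over all heights $y$ and all states $s$ of height $y$. Every transition from such a state lowers the height by one or enters $o$. So, given its actions, a front is computed from its own entries and the value of $o$.

Fix a replica. Let $A_\omega=\{y:\omega+y\in\mathcal N\}$ be the set of heights at which front $\omega$ receives errors. Let $\sigma_\omega$ be $1-2\eta$ plus the error added at $g_0$ in step $\omega$, if any. Then $|\sigma_\omega|\le2$.

Start from $(y,I)$ and follow the actions of front $\omega$ along the transitions of probability $1-1/H$. Let $I_j$ and $J_j$ be the interval and the action at height $j$. Unrolling the steps gives
$$x_{\omega+y}(y,I)=\sum_{j=1}^{y}\beta^{y-j}\Big(\mathbf 1[j\in I_j\cap A_\omega]+\frac{|J_j|}{NH}\gamma^j\sigma_\omega\Big)\pm2\zeta H. \tag{9}$$
We call the two kinds of term *bonuses* and *signal terms*.

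To justify the remainder, note that all steps used below lie in iterations $k-2w,\dots,k$. For large $k$, the value of $o$ is at most $2H$ in absolute value at iteration $k-3w$. From iteration $k-2w$ on it is therefore at most $2H\gamma^w+\zeta H\le2\zeta H$ in absolute value. Each step adds at most $\zeta$ to the remainder, and $\gamma\cdot2\zeta H+\zeta\le2\zeta H$. So (9) follows by induction on the height.

In an upper half, (9) with $J_y=J$ also gives the value of action $J$. The terms from lower blocks do not depend on $J$. If $|\sigma_\omega|\ge\eta$, changing $|J|$ by one changes the signal term at height $y$ by at least
$$\frac{\eta}{2NH}\ge H^{-4}>4\zeta H. \tag{10}$$
The remainders cannot reverse a difference of this size.

**Choosing the front.** Let $\tau$ be the step preceding the last search step of iteration $k$, so that $x_\tau=T^{h_k-1}v_k$. The top block has $2N$ heights, so it contains a height $y^*$ with $\omega_0:=\tau-1-y^*\in\mathcal N$. Step $\omega_0$ ends some iteration $j\in[k-H,k]$. In the replica that the good event provides for this $j$,
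$$-2\eta\le\sigma_{\omega_0}\le-\eta,\qquad\sigma_\omega\ge\eta\quad\text{for }\omega_0-w\le\omega<\omega_0 .$$
Note that $m(Y+1)\le w$. From now on we consider only this replica and heights at most $y^*$.

**Step 1: earlier fronts keep.** We show by induction on $y$ that every front with
$$\omega_0-m(Y+1-y)\le\omega<\omega_0$$
keeps at all heights up to $y$. Only upper halves need an argument.

The action of front $\omega$ at $(y,I)$ is greedy for some front $\omega'\in[\omega-m+1,\omega]$. By induction, $\omega'$ keeps at all lower heights. Its bonuses in (9) are therefore nondecreasing in $J$ under inclusion. Since $\sigma_{\omega'}\ge\eta$, its signal terms are increasing in $|J|$. By (10), keeping is the unique greedy action.

**Step 2: front $\omega_0$ shrinks.** Write $A=A_{\omega_0}$, and let $[X]$ be the smallest interval containing $X$, with $[\emptyset]=\emptyset$. By Step 1, front $\omega_0$ keeps in rollout steps. We show by induction on the height that, in a search step in an upper half, it chooses $J=[I\cap A]$.

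Both this rule and keeping preserve the intersection of the interval with $A$. By induction, action $J$ therefore earns bonuses in the current block exactly at the heights $J\cap A$. There are two kinds of competing action.

- If $J$ omits an element of $I\cap A$, it loses a bonus of at least $\beta^Y\ge1/2$. The signal terms total at most $2\eta Y/H\le\eta/2$ in absolute value, so neither they nor the remainders can compensate.
- If $J$ strictly contains $[I\cap A]$, it earns the same bonuses. All later intervals in the block contain $[I\cap A]$, whereas after the action $[I\cap A]$ they all equal it. Since $\sigma_{\omega_0}\le-\eta$, (10) shows that $J$ is worse.

**Step 3: front $\omega_0+1$ loses a bonus in every lower block.** Follow fronts $\omega_0$ and $\omega_0+1$ from $s=(y^*,\emptyset)$. Neither earns a bonus in the top block.

Consider any other block, with lower half $Z$, and write $Z\cap A=\{a_1<\dots<a_r\}$. This set is nonempty because $|Z|=N$. By Step 2, front $\omega_0$ earns a bonus at every $a_i$.

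The first rollout steps of consecutive iterations are at most $N$ steps apart. So, at some height in the upper half, front $\omega_0+1$ is computed by the first rollout step of an iteration. There it repeats the action that front $\omega_0$ chose in a search step. By Step 2, its interval is contained in $[a_1,a_r]$ for the rest of the block.

Now $A_{\omega_0+1}=A-1$, and $A$ contains no two consecutive integers. Hence front $\omega_0+1$ can earn bonuses in this block only at $a_2-1,\dots,a_r-1$. Each of these has smaller weight in (9) than the bonus at the corresponding $a_i$. The bonus at $a_1$, of weight at least $1/2$, has no counterpart.

The signal terms of each front total at most $2Y/H\le1/2$ in absolute value. Summing over the $n-1$ lower blocks gives
$$x_{\tau-1}(s)-x_\tau(s)\ge\frac{n-1}2-1-4\zeta H\ge\frac n2-2. \tag{11}$$

**Step 4: the policy stays.** Let $d=d_{y^*}$. If $h_k=1$ and $\pi_k$ stays at $d$, we are done. Otherwise, step $\tau$ is either a search step or a rollout step that goes at $d$. In both cases $x_\tau(d)\ge\gamma x_{\tau-1}(s)-\zeta$.

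By (9), $x_{\tau-1}(s)\le Y+1\le H$, so $\gamma x_{\tau-1}(s)\ge x_{\tau-1}(s)-1$. With (11), this gives
$$x_\tau(d)\ge x_\tau(s)+\frac n2-4 .$$
The policy $\pi_{k+1}$ is greedy for $x_\tau$. At $d$, staying is better than going by at least $\gamma(n/2-4)-n/4>0$. Hence $L(\pi_{k+1})\ge nH/4=\Omega(H^2/h)$. ∎

## C Proof of Theorem 5

Assume $\epsilon=1$, and set
$$n=\lfloor H/(2h)\rfloor,\quad G=\lfloor S/4\rfloor,\quad b=\min\{n,\,1+\lfloor\log_{24}G\rfloor\},\quad\alpha=\sqrt{nb/24}.$$
For large $C$ we have $\alpha>8$. The MDP consists of $G$ disjoint components with states $z,z',d,d'$. The states $z$ and $z'$ lead to each other. The state $d$ may go to $z$, the state $d'$ may go to $z'$, and each of them may stay at cost $\alpha/4$.

In one component, let $X_k=v_k(z)-v_k(z')$ and $\xi_k=\epsilon_k(z)-\epsilon_k(z')$. Then
$$X_{k+1}=(-\gamma)^{h_k}X_k+\xi_k .$$

**A large $|X_k|$ forces a loss.** Every vector $u$ satisfies $Tu(d)\ge Tu(z')$ and $Tu(d')\ge Tu(z)$. For $k\ge1$, the vector $w=T^{h_k-1}v_k$ is within $1$ of a vector of the form $Tu$. Hence
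$$w(d)\ge w(z')-2,\qquad w(d')\ge w(z)-2 .$$
Moreover, $|w(z)-w(z')|=\gamma^{h_k-1}|X_k|$. So at one of $d$ and $d'$, staying is better than going by at least $|X_k|/2-2-\alpha/4$. If $|X_k|\ge\alpha$ in some component, then $L(\pi_{k+1})\ge\alpha H/4$, which has the required order.

**No schedule keeps $X_k$ smaller than constant depth does.** Let $U_r=\sum_{j<r}\gamma^{hj}\xi_j$ and $f_r(x)=\Pr[|\gamma^{hr}x+U_r|<\alpha]$. Sums of independent symmetric unimodal variables are symmetric and unimodal, so $f_r$ is even and nonincreasing in $|x|$. For every depth $D\le h$ and a fresh increment $\xi$,
$$\mathbb E f_{r-1}\big((-\gamma)^Dx+\xi\big)=f_r(\gamma^{D-h}x)\le f_r(x).$$
The depth $h_i$ is chosen before $\epsilon_i$ is drawn, and different components receive independent errors. So the product of $f_{k-i}(X_i)$ over the components is a supermartingale in $i$. It follows that
$$\Pr\big[|X_k|<\alpha\text{ in all components}\big]\le\Pr\big[|U_k|<\alpha\big]^G. \tag{12}$$

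**The tail of $U_k$.** The first $n$ terms of $U_k$ have weights at least $1/2$. Form $b$ disjoint groups of $\lfloor n/b\rfloor\ge n/(2b)$ of these terms. Since $\mathbb E\xi^2=2/3$, the sum $Z$ of a group has $\mathbb EZ^2\ge n/(12b)$. It is a sum of independent centered uniform variables, so $\mathbb EZ^4\le3(\mathbb EZ^2)^2$. The Paley–Zygmund inequality and symmetry give
$$\Pr\Big[Z\ge\sqrt{n/(24b)}\Big]\ge\frac1{24}.$$
The groups are independent, and the sum of the remaining terms is independent of them and nonnegative with probability at least $1/2$. Thus $\Pr[U_k\ge\alpha]\ge24^{-b}/2$, and by symmetry $\Pr[|U_k|\ge\alpha]\ge24^{-b}$.

Since $G\cdot24^{-b}\ge1/24$, the right side of (12) is at most $e^{-1/24}\le24/25$. ∎
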